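# Dimension-Free Change Point Localization in High Dimensional Vector Autoregressive Models with Martingale Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple change points in the transition matrix of a $p$-dimensional vector autoregression (VAR). For low rank plus sparse matrices and spherical Gaussian noise, Bai, Safikhani and Michailidis obtained a localization bound that grows at least linearly in $p$. We show that a jump of spectral norm $v$ can be located with error of order $v^{-2}$ and exponential tails, whatever the rank or sparsity of the matrices. The noise may be any martingale difference sequence with bounded conditional variances and a non-degeneracy property. It needs no higher moments and no mixing, and its covariance may depend on the entire past. For spacing $\Delta$ and sample size $T$, it suffices that $\Delta v^2$ exceed $p$ by a polylogarithmic factor. For independent noise or mixing data it suffices that $\Delta v^2\gtrsim p+\log(T/\Delta)$. This condition and the error rate are both minimax optimal. The main tool is a conditionally unbiased matrix power iteration, which replaces the independence usually supplied by sample splitting.

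## 1 Introduction

High dimensional VAR models describe lead-lag relations in macroeconomic, financial and neural data, and over long records these relations often break. Such data also tend to have heavy tails and a volatility that responds to past shocks. A change point method for the transition matrix should tolerate both.

Existing guarantees mostly concern structured matrices and light-tailed noise. Sparse VAR models are treated by Safikhani and Shojaie (2022) and Wang et al. (2019), and factor-adjusted ones by Cho et al. (2024). Enikeeva et al. (2023) test for one change between Gaussian VAR models of rank $r$ at the rate $rp/T$, up to logarithms, and give a lower bound $p/T$ for $p\lesssim\sqrt T$. Xin et al. (2023) detect changes online from least squares fits. Dimension-free errors are known for sparse regression under decaying dependence (Xu et al., 2024) and for mean shifts with fixed Gaussian VAR dynamics (Sun et al., 2026). Cho and Li (2026) allow heavy tails for one change in a regression with independent observations, with errors that depend on the dimension or the effective rank.

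The closest work is Bai, Safikhani and Michailidis (2021), cited below as BSM. We study the model
$$X_t=A_tX_{t-1}+\epsilon_t,\quad 1\le t\le T,\qquad A_t=A_j^\star\ \text{ for }\tau_{j-1}<t<\tau_j,\tag{1}$$
where $X_t\in\mathbb R^p$, $p\ge2$, the $A_t$ are deterministic, and $0=\tau_0<\tau_1<\dots<\tau_{m_0+1}=T+1$. The matrix at a change point itself is left unspecified. The jump sizes and spacings are
$$v_j=\|A^\star_{j+1}-A^\star_j\|,\qquad \Delta_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j).$$

BSM take independent $N(0,\sigma^2I)$ noise. They assume that each $A_j^\star$ is the sum of an incoherent matrix of rank at most $r_{\max}$ and a matrix with at most $d_{\max}$ nonzero entries. Their main result, Theorem 3, recovers $m_0$. That theorem and its refinement, Corollary 2, give errors of order
$$\frac{m_0T\xi_T(d_{\max}^2+r_{\max}^{3/2})}{\min_j\bar v_j^2}\qquad\text{and}\qquad\frac{d_{\max}\log(p\vee h)+r_{\max}(p\vee\log h)}{\min_j\bar v_j^2}.\tag{2}$$
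Here $T\xi_T\gg p$, $h$ is a window length, and $\bar v_j^2$ is the sum of the squared spectral norms of the jumps of the two components. BSM leave general and segment-specific noise covariances open.

Our Theorem 3 replaces (2) by $v_j^{-2}$ for each change point, and by $v_j^{-2}\log(2m_0)$ for all of them simultaneously. It removes the assumptions on rank, sparsity, incoherence, Gaussianity and constant covariance. At a polylogarithmic cost in the signal condition, it also removes independence. Three difficulties arise.

(i) The direction of a jump must be learned partly from data that follow it. Projection methods such as Wang and Samworth (2018) split the sample, so that the estimated direction is independent of the noise near the break. With martingale noise, every later covariance may depend on that noise. We use instead an alternating product of about $2\log p$ estimates of the jump, each conditionally unbiased up to a negligible remainder. Lemma 6 bounds the covariance of this product by a quantity that does not depend on how the volatility evolves. The factors come from the decorrelation recursion of Deshpande et al. (2018). Multilinear polynomials were used for spiked matrices with independent heavy-tailed entries by Ding et al. (2020).

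(ii) With two moments, least squares contrasts need not have exponential tails. We reduce each short block to a vote, in the spirit of median-of-means, and control the effect of large past shocks by a drift inequality.

(iii) A pilot estimator with the Gaussian rate in spectral norm is needed. Heavy-tailed system identification is studied by Kanakeri and Mitra (2025) and Yang and Shin (2026). We derive the version needed here by the PAC-Bayesian method of Catoni and Giulini (2017) and a small-ball argument as in Simchowitz et al. (2018).

Section 2 treats one change point in a given window. Section 3 contains the main theorem and the lower bounds, Section 4 a fast version for light tails, and Section 5 concluding remarks. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Singular values are denoted by $\sigma_i(\cdot)$. A dyadic interval is a set of integers $(ih,(i+1)h]\subset[1,T]$ with $h$ a power of two. Fix $\delta\in(0,1/2]$ and put
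$$\ell=\log\frac T\delta,\qquad \omega(h)=p+\log\frac{T}{\delta h},\qquad \eta(h)=C_1\sqrt{\omega(h)/h}.$$
All constants depend only on the numbers $K,\rho,b$ in Assumptions A1 and A2 below. The constants $C_1,\dots,C_5$ are chosen sufficiently large, in that order, while $c$ and $C$ may change from line to line.

## 2 Single Change Point: Setting and Localization Procedure

Let $n$ be a power of two and $a$ a multiple of $n$, both deterministic. Suppose that $(a-3n,a+3n]\subset[1,T]$ contains exactly one change point $\tau$, and that $|\tau-a|<3n/4$. Write $A_-$ and $A_+$ for the matrices before and after $\tau$, and $v=\|A_+-A_-\|$. We search in $(a-n,a+n]$ and train on
$$I_-=(a-3n,a-2n],\qquad I_+=(a+2n,a+3n].$$

### 2.1 Localization Procedure

**Pilot estimator.** Let $\psi=2\Phi-1$, with $\Phi$ the standard normal distribution function. For a dyadic interval $I$ of length $h$, put $\lambda=\sqrt{\omega(h)/h}$ and
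$$J_I(B)=\sup_{\|u\|=\|w\|=1}\sum_{t\in I}\psi\big(\lambda u'(X_t-BX_{t-1})\big)\,\psi\bigg(\frac{w'X_{t-1}}{\sqrt{1+\|X_{t-1}\|^2/p}}\bigg).$$
If $\eta(h)\ge K$, set $\widehat A_I=0$. Otherwise add to each coordinate of each observation a fresh uniform variable on $[-1/(h\sqrt p),1/(h\sqrt p)]$. Let $\widehat A_I$ be a measurable minimizer, over $\|B\|\le K$, of $J_I$ computed from these jittered data. The jitter serves only to cover discrete noise. Write $\widehat A_\pm=\widehat A_{I_\pm}$.

**From votes to a location.** Cut the search window, from the left, into blocks of length $k$, and discard an incomplete last block. Block $i$ casts a vote $\zeta_i\in\{-1,1\}$. The correct vote is $-1$ before $\tau$ and $+1$ after it. The estimate is
$$a-n+k\cdot\arg\min_{i\ge0}\sum_{l\le i}\zeta_l.\tag{3}$$
Votes are signs of scores of the form
$$S_{\mathcal B}(\bar A,D)=\sum_{t\in\mathcal B}(X_t-\bar AX_{t-1})'DX_{t-1},$$
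where $\mathcal B$ is the block. We use two kinds of votes.

**Plug-in votes.** Obtain $\widehat D$ from $\widehat A_+-\widehat A_-$ by deleting the singular values below $C_2\eta(n)$. Take $k=\lceil C_2(1+\|\widehat D\|_F^{-2})\rceil$. Each block votes the sign of $S_{\mathcal B}((\widehat A_++\widehat A_-)/2,\widehat D)$. Denote the estimate (3) by $\widetilde\tau$.

**Product votes.** Let $k$ be the least power of two that is at least $C_3\|\widehat A_+-\widehat A_-\|^{-2}$, and put
$$q=\lceil\log p\rceil,\quad N=2\lceil C_3\ell\rceil+1,\quad n_0=\lfloor n/(2qN)\rfloor,\quad\gamma=C_3q/n_0.$$
In $I_+$ take $N$ consecutive groups, each made of $2q$ consecutive pieces of length $n_0$. On a piece $(s,s+n_0]$, start from the identity matrix $R_s=I$ and compute
$$Z_t=\frac{\gamma R_{t-1}'X_{t-1}}{1+\gamma\|X_{t-1}\|^2},\qquad R_t=R_{t-1}-X_{t-1}Z_t',\qquad Y=\sum_t(X_t-\widehat A_-X_{t-1})Z_t'.\tag{4}$$
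A group gives matrices $Y_1,\dots,Y_{2q}$, in time order, and assigns to block $\mathcal B$ the score
$$S_{\mathcal B}\big(\widehat A_-+Y_{2q}/2,\ Y_1Y_2'Y_3\cdots Y_{2q-2}'Y_{2q-1}\big).\tag{5}$$
The block votes the majority sign of its $N$ scores. Denote the estimate (3) by $\check\tau$. If either procedure is undefined, it returns $a$.

### 2.2 Theoretical Properties

Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$. Put $A_{t:s}=A_t\cdots A_{s+1}$ and $A_{t:t}=I$.

**(A1)** There are $K\ge1$ and $\rho\in(0,1)$ with $\|A_{t:s}\|\le K\rho^{t-s}$ for $0\le s\le t\le T$, and $\mathbb E\|X_0\|^2\le Kp$.

**(A2)** There is $b>0$ such that almost surely, for all $t$ and all unit vectors $w$,
$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[(w'\epsilon_t)^2\mid\mathcal F_{t-1}]\le1,\qquad\mathbb E\big[|w'\epsilon_t|\mid\mathcal F_{t-1}\big]\ge b.$$

**Remark 1.** The bound 1 only fixes the scale of the data. Assumption A2 allows $\epsilon_t=\Sigma_t^{1/2}e_t$, where $\Sigma_t$ is any function of the past with eigenvalues in $[c,1]$, and the $e_t$ are i.i.d. standardized multivariate $t$ vectors with more than two degrees of freedom. Appendix A shows that the model of BSM satisfies A1 and A2.

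**Proposition 1.** *Assume A1 and A2. Let $\mathcal E$ be the event that $\|\widehat A_I-A_j^\star\|\le\eta(|I|)$ for every $j$ and every dyadic $I\subset(\tau_{j-1},\tau_j)$. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

Let $\beta(n)$ be the $\beta$-mixing coefficient of the data. It is the maximum over $s$ of the total variation distance between the joint law of $(X_t)_{t\le s}$ and $(X_t)_{t\ge s+n}$ and the product of their laws. We call the noise *independent* if $X_0,\epsilon_1,\dots,\epsilon_T$ are independent. Their laws may all differ.

**Theorem 1.** *Assume A1, A2 and $nv^2\ge C_4\omega(n)$. Let $\kappa^2$ be the sum of the squares of those singular values of $A_+-A_-$ that are at least $2C_2\eta(n)$. Then $\kappa\ge v$, and for all $x>0$,*
$$\mathbb P\big(\mathcal E,\ |\widetilde\tau-\tau|>x(1+\kappa^{-2})\big)\le Ce^{-cx}+\beta(n).$$
*For independent noise the term $\beta(n)$ can be omitted.*

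Under A2 alone, $\beta(n)$ need not be small. The product votes avoid this term.

**Theorem 2.** *Assume A1, A2 and $nv^2\ge C_4(p+\ell)\,\ell\log^2p$. Then for all $x>0$,*
$$\mathbb P\big(\mathcal E,\ |\check\tau-\tau|>x/v^2\big)\le Ce^{-cx}+\frac{\delta}{4T}.$$

## 3 Multiple Change Points

### 3.1 A Two-step Algorithm and its Finite Sample Properties

**Step 1.** For every three consecutive dyadic intervals $I_1,I_2,I_3$ of a common length $h$, flag their union if $\|\widehat A_{I_1}-\widehat A_{I_3}\|>2\eta(h)$. Select a shortest flagged interval, remove all flagged intervals that meet it, and repeat until none remain. This is the narrowest-over-threshold rule of Baranowski et al. (2019). Let $\widehat\tau_1<\dots<\widehat\tau_{\widehat m}$ be the right endpoints of the selected intervals, and set $\widehat\tau_0=0$ and $\widehat\tau_{\widehat m+1}=T+1$.

**Step 2.** For each $j$, let $n$ be the largest power of two not exceeding $\min(\widehat\tau_j-\widehat\tau_{j-1},\widehat\tau_{j+1}-\widehat\tau_j)/8$. Let $a$ be a multiple of $n$ nearest to $\widehat\tau_j$. Apply Section 2.1 to obtain $\widetilde\tau_j$ or $\check\tau_j$.

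Neither step uses $m_0$, the spacings or the jump sizes. The signal conditions are as follows, and the second implies the first.

**(A3)** $\Delta_jv_j^2\ge C_5\{p+\log(T/(\delta\Delta_j))\}$ for all $j$.

**(A4)** $\Delta_jv_j^2\ge C_5(p+\ell)\,\ell\log^2p$ for all $j$.

Let $\kappa_j^2$ be the sum of those squared singular values of $A_{j+1}^\star-A_j^\star$ that are at least $C_5\omega(\Delta_j)/\Delta_j$. Under A3 we have $\kappa_j\ge v_j$. Since $v_j\le2K$, it follows that $1+\kappa_j^{-2}\le Cv_j^{-2}$.

**Theorem 3.** *Assume A1–A3. On the event $\mathcal E$, whose probability is at least $1-\delta$, we have $\widehat m=m_0$ and $|\widehat\tau_j-\tau_j|\le C(p+\ell)/v_j^2$ for all $j$. Moreover, the following hold for every $j$ and $x>0$.*

*(a) Under A4, with no further condition on the dependence,*
$$\mathbb P\big(\mathcal E,\ |\check\tau_j-\tau_j|>x/v_j^2\big)\le Ce^{-cx}+\delta/T.$$

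*(b) Under A3 alone,*
$$\mathbb P\big(\mathcal E,\ |\widetilde\tau_j-\tau_j|>x(1+\kappa_j^{-2})\big)\le Ce^{-cx}+4\beta(\lceil\Delta_j/17\rceil).$$
*For independent noise the last term can be omitted.*

A union bound gives the simultaneous version.

**Corollary 1.** *Under A1, A2 and A4, with probability at least $1-3\delta$,*
$$\widehat m=m_0\qquad\text{and}\qquad|\check\tau_j-\tau_j|\le C\,\frac{\log(m_0/\delta)}{v_j^2}\quad\text{for all }j.$$
*For independent noise the same holds for $\widetilde\tau_j$ under A1–A3.*

**Remark 2.** BSM measure a jump by $\bar v_j$, and the jumps of their two components could partly cancel. Appendix A shows that, with their recommended $\xi_T$, we have $v_j\ge\bar v_j/6$ whenever the bound of their Theorem 3 is below $T$. Their signal condition H1′, with $r_{\max}\ge1$ and a sufficiently large constant, then implies A3 for every $\delta\ge1/T$. In their setting, Corollary 1 therefore replaces both numerators in (2) by $\log(m_0/\delta)$. Their spacing conditions H3′ and H5 are not needed.

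### 3.2 Optimality

**Proposition 2.** *Let $0<v\le1/2$ and let $\Delta$ be a positive integer. Consider the models (1) in which $X_0,\epsilon_1,\epsilon_2,\dots$ are independent $N(0,I)$ vectors, the matrices have rank at most one and satisfy A1 with $K=2$ and $\rho=1/2$, and $v_j=v$, $\Delta_j\ge\Delta$ for all $j$.*

*(a) There is an absolute constant $c>0$ with the following property. If $T\ge3\Delta$ and $\Delta v^2\le c\{p+\log(T/\Delta)\}$, then every estimator has $\mathbb P(\widehat m\ne m_0)\ge2/5$ in some such model.*

*(b) Let $T\ge2(m_0+1)\Delta$ and $g\in\{1,\dots,\Delta\}$. Even when $m_0$ is known, every estimator satisfies, in some such model,*
$$\mathbb P\Big(\max_j|\widehat\tau_j-\tau_j|\ge g/2\Big)\ge1-\big(1-\tfrac14e^{-gv^2/2}\big)^{m_0}.$$

Thus A3 is optimal up to a constant for fixed $\delta$. So are the rate $v_j^{-2}$, the exponential tail and the factor $\log m_0$. Part (b) follows the univariate argument of Verzelen et al. (2023).

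## 4 A Fast Procedure for Light-Tailed Noise

The pilot estimator is the only expensive step. For light tails it can be replaced by least squares, whose analysis is standard (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019).

**Proposition 3.** *Assume A1, A2 and $\mathbb E[e^{w'\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\|w\|^2/2}$ for all $w$ and $t$, and that $\mathbb Ee^{w'X_0}\le e^{\|w\|^2/2}$. When $\eta(|I|)<K$, let $\widehat A_I$ be the least squares estimator on $I$. Then Proposition 1 and Theorems 1–3 hold with the $\beta$ terms retained. These terms can be omitted for independent Gaussian noise.*

Only $O(T/p)$ dyadic intervals need a fit, and their Gram matrices can be added recursively. The algorithm then takes $O(Tp^2)$ operations with plug-in votes and $O(Tp^2\ell)$ with product votes.

## 5 Concluding Remarks

Once rank-one jumps are allowed, the minimax rates in spectral norm gain nothing from low rank plus sparse structure. The optimal localization rate also survives heavy tails and feedback in the volatility.

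Several points remain open. We do not know whether the logarithmic gap between A3 and A4 is necessary for general martingale noise. We have no polynomial time algorithm for the heavy-tailed pilot. The tuning constants depend on $K,\rho,b$ and have not been calibrated numerically. Purely sparse models with segments shorter than $p$, as in Wang et al. (2019), lie outside our results.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bai, P., Safikhani, A. and Michailidis, G. (2021). Multiple change point detection in reduced rank high dimensional vector autoregressive models. arXiv:2109.14783.
- Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *JRSS B* 81.
- Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
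- Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.
- Cho, H., Maeng, H., Eckley, I. and Fearnhead, P. (2024). High-dimensional time series segmentation via factor-adjusted vector autoregressive modeling. *JASA* 119.
- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Ding, J., Hopkins, S. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.
- Enikeeva, F., Klopp, O. and Rousselot, M. (2023). Change point detection in low-rank VAR processes. arXiv:2305.00311.
- Kanakeri, V. and Mitra, A. (2025). Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421.
- Safikhani, A. and Shojaie, A. (2022). Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. *JASA* 117.
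- Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Sun, H., Karmakar, S. and Michailidis, G. (2026). Localizing mean shifts in high-dimensional vector autoregressive models. arXiv:2611.16556.
- Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.
- Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019). Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.
- Wang, T. and Samworth, R. (2018). High dimensional change point estimation via sparse projection. *JRSS B* 80.
- Xin, L., Chiu, G. and Sundaram, S. (2023). Online change points detection for linear dynamical systems with finite sample guarantees. arXiv:2311.18769.
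- Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.
- Yang, X. and Shin, S. (2026). Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory. arXiv:2610.00637.

## Appendix A: Relation to the Conditions of BSM

**Stability.** For a causal Gaussian segment with matrix $A$, the spectral density bound of BSM gives $\|(zI-A)^{-1}\|\le M$ on $|z|=1$, for a constant $M\ge1$. By a Neumann series, the resolvent exists and has norm at most $2M$ for $\rho_0:=1-1/(2M)\le|z|\le1$. Cauchy's formula gives $\|A^i\|\le2M\rho_0^i$. A full segment whose length $i$ exceeds a constant therefore contributes a factor at most $\rho_0^{i/2}$. Hence A1 holds with $\rho=\sqrt{\rho_0}$, and A2 holds after rescaling.

BSM also describe their model as a concatenation of independent stationary segments. This is (1) with $A_{\tau_j}=0$ and $\epsilon_{\tau_j}=X_{\tau_j}$. The noise is again independent, with covariances between $\sigma^2I$ and $C\sigma^2I$.

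**Jump sizes.** Let $v_S$ and $v_L$ be the spectral norms of the sparse and low rank jumps at $\tau_j$. BSM bound the entries of each low rank component by $e_T=O(\sqrt{\log(pT)/T})$. The sparse jump occupies at most $2d_{\max}$ rows and columns. Restricting to them gives $v_j\ge v_S-4d_{\max}e_T$. Also $v_L\le v_j+v_S$, so
$$\bar v_j\le v_S+v_L\le3v_j+8d_{\max}e_T.$$
Thus $v_j\ge\bar v_j/6$ unless $\bar v_j<16d_{\max}e_T$. In the latter case the first bound in (2) is at least a constant times $T\cdot T\xi_T/\log(pT)$. This exceeds $T$ eventually, because their recommended choice has $T\xi_T/\log(pT)\to\infty$.

## Appendix B: Auxiliary Lemmas

Assumptions A1 and A2 are in force, and $\alpha=b^2/16$. We use Azuma's inequality in the following form. A sum of $r$ adapted $[0,1]$-valued variables deviates from the sum of their conditional means by $xr$ or more, in a given direction, with probability at most $e^{-2x^2r}$.

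**Lemma 1.** *(a) For $t\ge1$ and $\mathcal F_{t-1}$-measurable $w$, we have $\mathbb P(|w'X_t|\ge b\|w\|/4\mid\mathcal F_{t-1})\ge\alpha$. For $\mathcal F_{t-1}$-measurable $H\succeq0$, there is an $\mathcal F_t$-measurable $U_t\in[0,1]$ with*
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\ge\alpha,\qquad X_t'HX_t\ge\alpha U_t\operatorname{tr}H.$$

*(b) Let $M\succeq0$ be $\mathcal F_s$-measurable with $\operatorname{tr}M\le1$. There is an adapted process $(V_t)_{t\ge s}$ with*
$$X_t'MX_t\le V_t\le C\|M\|\|X_t\|^2,\qquad\mathbb E[V_{t+i}\mid\mathcal F_t]\le\rho^iV_t+C.$$
*For $\varepsilon\in(0,1)$, $L\ge C/\varepsilon$, $t\ge s$ and $k,r\ge1$,*
$$\mathbb P\big(\#\{0\le i<r:V_{t+ik}>L\}\ge\varepsilon r\mid\mathcal F_s\big)\le(1+\mathbb E[V_t\mid\mathcal F_s])e^{-c\varepsilon r}.$$

*(c) We have $\mathbb E\|X_t\|^2\le Cp$. Among $h$ given consecutive times, at most $\varepsilon h$ have $\|X_t\|^2>Lp$, with probability at least $1-Ce^{-c\varepsilon h}$.*

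*Proof.* (a) Let $\|w\|=1$ and $\xi=w'\epsilon_t$, and condition on $\mathcal F_{t-1}$. By A2 and Cauchy–Schwarz,
$$b/2\le\mathbb E\xi_+\le b/4+\mathbb P(\xi\ge b/4)^{1/2}.$$
So $\mathbb P(\xi\ge b/4)\ge\alpha$, and likewise for $-\xi$. Choosing the sign of $w'A_tX_{t-1}$ proves the first claim. For a spectral decomposition $H=\sum\lambda_iw_iw_i'\neq0$, take $U_t=\sum\lambda_i\mathbf 1\{|w_i'X_t|\ge b/4\}/\operatorname{tr}H$. For $H=0$ take $U_t=1$.

(b) Put $M_t=\sum_{i=0}^{T-t}\rho^{-i}A_{t+i:t}'MA_{t+i:t}$ and $V_t=X_t'M_tX_t$, with $V_t=0$ for $t>T$. By A1, $\operatorname{tr}M_t\le K^2/(1-\rho)$ and $\|M_t\|\le C\|M\|$. Also $A_{t+1}'M_{t+1}A_{t+1}\preceq\rho M_t$. Hence $\mathbb E[V_{t+1}\mid\mathcal F_t]\le\rho V_t+\operatorname{tr}M_{t+1}$, which iterates to the stated drift. It follows that
$$\mathbb E[L+V_{t+k}\mid\mathcal F_t]\le(L+V_t)\exp\Big(\frac CL-\frac{1-\rho}2\mathbf 1\{V_t>L\}\Big).$$
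Let $N_r$ be the count in the statement. Iterating $r$ times and using $L+V\ge L$ gives
$$\mathbb E[e^{(1-\rho)N_r/2}\mid\mathcal F_s]\le(1+\mathbb E[V_t\mid\mathcal F_s]/L)\,e^{Cr/L}.$$
Markov's inequality finishes the proof.

(c) Apply (b) with $M=I/p$, $s=0$ and $k=1$. ∎

**Lemma 2** (PAC-Bayesian inequality). *Let $f_t(\theta)$ be adapted and jointly measurable, with $\mathbb E[e^{f_t(\theta)}\mid\mathcal F_{t-1}]\le1$ for each $\theta$. Let $g$ be a standard normal vector and $\vartheta,y>0$. With probability at least $1-e^{-y}$, for all $\theta$,*
$$\sum_t\mathbb E_gf_t(\theta+g/\sqrt\vartheta)\le\vartheta\|\theta\|^2/2+y.$$

*Proof.* The integral of $\exp\sum_tf_t$ against $N(0,I/\vartheta)$ has mean at most one. So it is at most $e^y$ with the stated probability. Apply the Donsker–Varadhan inequality, noting that the relative entropy of $N(\theta,I/\vartheta)$ with respect to $N(0,I/\vartheta)$ is $\vartheta\|\theta\|^2/2$. ∎

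**Lemma 3.** *There is a constant $L$ such that, for an interval $I\subset[1,T]$ of length $h\ge Cp$, the following holds with probability at least $1-Ce^{-ch}$. For all unit vectors $u,w$, at least $\alpha h/8$ indices $t\in I$ satisfy*
$$|w'X_{t-1}|\ge b/16,\qquad\|X_{t-1}\|^2\le Lp,\qquad|u'\epsilon_t|\le L.$$

*Proof.* By Lemma 1(c), we may assume that at most $\alpha h/16$ indices violate the second condition.

By Lemma 1(a), Lemma 2 applies to $\alpha/2-\mathbf 1\{|w'X_t|\ge b\|w\|/4\}$ for $t\ge1$. Take $\vartheta=L'p$ and $y=\alpha h/16$, and write $\tilde w=w+g/\sqrt\vartheta$. For all unit $w$,
$$\sum_{t\in I}\mathbb P_g\big(|\tilde w'X_{t-1}|\ge b\|\tilde w\|/4\big)\ge\frac{\alpha(h-1)}2-\frac{L'p}2-\frac{\alpha h}{16}\ge\frac{3\alpha h}8.$$
Suppose that $\|X_{t-1}\|^2\le Lp$ and $|w'X_{t-1}|<b/16$. Then the event in the sum requires $\|g\|>\sqrt\vartheta/2$ or $|g'X_{t-1}|\ge b\sqrt\vartheta/16$. Its probability is at most $(4+256L/b^2)/L'\le\alpha/16$ for large $L'$. Hence at least $\alpha h/4$ indices meet the first two conditions.

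By Chebyshev's inequality, Lemma 2 also applies to $\mathbf 1\{|u'\epsilon_t|>L\}-2\|u\|^2/L^2$. Take $\vartheta=p$ and $y=\alpha h/64$. If $|u'\epsilon_t|>L$, the smoothed indicator is at least $1/2$ by symmetry. So for all unit $u$ and large $L$,
$$\tfrac12\#\{t\in I:|u'\epsilon_t|>L\}\le4h/L^2+p/2+\alpha h/64\le\alpha h/16.$$
Removing these indices leaves at least $\alpha h/8$. ∎

The next lemma is set in the window of Section 2, with $s_0=a-2n$. For a block $\mathcal B$ not containing $\tau$, the sign $\pm$ denotes its correct vote, and
$$G=\sum_{t\in\mathcal B}X_{t-1}X_{t-1}',\qquad\Gamma=\sum_{t\in\mathcal B}(X_t-\bar AX_{t-1})X_{t-1}'=(A_\pm-\bar A)G+\sum_{t\in\mathcal B}\epsilon_tX_{t-1}'.$$
Thus $S_{\mathcal B}(\bar A,D)=\langle\Gamma,D\rangle$.

**Lemma 4.** *There is a constant $L_1$ with the following property. Let $\bar A,\Xi,D,W_1,W_2$ and $k$ be $\mathcal F_{s_0}$-measurable, with $W_1,W_2\succeq0$ of trace one. Put $E_\pm=A_\pm-\bar A\mp\Xi/2$. Let $\mathcal H$ be the event that $\Xi'D$ is symmetric positive semidefinite with trace one, and*
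$$\|E_\pm\|\|D\|_*\le1/L_1,\qquad L_1(1+\|D\|_F^2)\le k\le n/4.$$
*Call a block good if it does not contain $\tau$ and*
$$\pm\langle\Gamma,D\rangle\ge\frac{\alpha^2k}{16},\qquad\operatorname{tr}(W_2G)\le L_1k,\qquad\|W_1^{1/2}\Gamma W_2^{1/2}\|_F\le L_1\big(\sqrt k+k\|A_\pm-\bar A\|\big).\tag{6}$$
*For arbitrary votes, the probability that $\mathcal H$ holds, all good blocks vote correctly, and (3) differs from $\tau$ by more than $xk$ is at most $Ce^{-cx}$.*

*Proof.* Condition on $\mathcal F_{s_0}$ and work on $\mathcal H$. Let $H_\pm$ be the matrix absolute value of the symmetric part of $E_\pm'D$, so that $\operatorname{tr}H_\pm\le1/L_1$. Let $M$ be the average of the six matrices
$$D'D,\qquad W_2,\qquad H_\pm,\qquad(A_\pm-\bar A)'W_1(A_\pm-\bar A),$$
each divided by its trace, with $0/0=0$. Take $V_t$ and $L$ from Lemma 1(b) with $\varepsilon=1/4$.

Call a block $(s,s+k]$ calm if $V_s\le L$. Given $\mathcal F_s$, a calm block has $\mathbb E\operatorname{tr}(MG)\le Ck$, with $C$ independent of $L_1$. Decompose
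$$\langle\Gamma,D\rangle=\pm\tfrac12\operatorname{tr}(\Xi'DG)+\operatorname{tr}(E_\pm'DG)+\sum_t\epsilon_t'DX_{t-1}.$$
By Lemma 1(a) and Azuma's inequality, $\operatorname{tr}(\Xi'DG)\ge\alpha^2k/4$ except with conditional probability $e^{-ck}$. The second term has conditional absolute mean at most $Ck/L_1$. The third has conditional second moment at most $Ck\|D\|_F^2\le Ck^2/L_1$. For large $L_1$, both are thus below $\alpha^2k/32$ in absolute value with conditional probability close to one.

For the other two requirements, orthogonality of martingale differences gives
$$\mathbb E\Big[\big\|W_1^{1/2}\textstyle\sum_t\epsilon_tX_{t-1}'W_2^{1/2}\big\|_F^2\,\Big|\,\mathcal F_s\Big]\le\mathbb E[\operatorname{tr}(W_2G)\mid\mathcal F_s]\le Ck.$$
Also,
$$\|W_1^{1/2}(A_\pm-\bar A)GW_2^{1/2}\|_F\le\|W_1^{1/2}(A_\pm-\bar A)G^{1/2}\|_F\,\|G^{1/2}W_2^{1/2}\|_F\le6\|A_\pm-\bar A\|\operatorname{tr}(MG).$$
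By Markov's inequality, for large $L_1$ a calm block not containing $\tau$ is good with conditional probability at least $9/10$.

Consider $r$ consecutive blocks on one side of $\tau$. The probability that at least $r/4$ of them are calm but not good is at most $e^{-cr}$, by Azuma's inequality. All blocks start at or after $s_0+n$. So by Lemma 1(b), the probability that at least $r/4$ are not calm is at most $C(1+\rho^n\|X_{s_0}\|^2)e^{-cr}$. In every application $n\ge p$, which we assume here, so this bound has expectation at most $Ce^{-cr}$ by Lemma 1(c).

Finally, $\tau$ lies in a complete block $i^\star$, because $k\le n/4$. Suppose that the minimizer in (3) is $i^\star+r$ or $i^\star-1-r$, with $r\ge0$. The error is then at most $(r+1)k$. By minimality, at least half of the $r$ blocks next to $i^\star$ on that side vote wrongly, and these blocks are not good. Sum the bound $Ce^{-cr}$ over $r>x-1$. ∎

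**Lemma 5.** *In (4), $Z_t$ is $\mathcal F_{t-1}$-measurable and $\sum_tZ_tZ_t'\preceq\gamma I$. If $\gamma p\le c$, then*
$$\mathbb P\big(\|R_{s+n_0}\|^2>p\,e^{-\alpha^2\gamma n_0/8}\big)\le Ce^{-cn_0}.$$

*Proof.* Put $\gamma_t=\gamma/(1+\gamma\|X_{t-1}\|^2)$. Then $R_t=(I-\gamma_tX_{t-1}X_{t-1}')R_{t-1}$ and $Z_t$ are $\mathcal F_{t-1}$-measurable. Since $\gamma_t\|X_{t-1}\|^2\le1$,
$$R_t'R_t\preceq R_{t-1}'R_{t-1}-\gamma_tR_{t-1}'X_{t-1}X_{t-1}'R_{t-1}\preceq R_{t-1}'R_{t-1}-Z_tZ_t'/\gamma.$$
Summing proves the first claim.

Next take traces, and apply Lemma 1(a) to the $\mathcal F_{t-2}$-measurable matrix $R_{t-1}R_{t-1}'$. If $\gamma Lp\le1$, this gives
$$\|R_t\|_F^2\le\|R_{t-1}\|_F^2\exp\big(-\tfrac12\alpha\gamma U_{t-1}\mathbf 1\{\|X_{t-1}\|^2\le Lp\}\big).$$
Outside an event of probability $Ce^{-cn_0}$, we have $\sum U_{t-1}\ge\alpha n_0/2$ by Azuma's inequality, and at most $\alpha n_0/4$ of the indicators vanish by Lemma 1(c). ∎

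The last lemma is what replaces mixing. Its weights $W_1,W_2$ do not depend on the law of the noise matrices.

**Lemma 6.** *Let $\Xi\ne0$ be a fixed $p\times p$ matrix, and put*
$$\sigma=\|\Xi\|,\qquad q=\lceil\log p\rceil,\qquad D_0=\Xi(\Xi'\Xi)^{q-1},\qquad\theta=\operatorname{tr}(\Xi'\Xi)^q.$$
*There are matrices $W_1,W_2\succeq I/(10p)$ of trace one, depending only on $\Xi$, with the following property. Let $M_1,\dots,M_{2q-1}$ be matrix martingale differences such that, for every $B$, the conditional second moment of $\langle B,M_i\rangle$ is at most $\gamma\|B\|_F^2$. Suppose that $\nu:=p\gamma/\sigma^2\le1/40$. Then the alternating product $\Pi=(\Xi+M_1)(\Xi+M_2)'\cdots(\Xi+M_{2q-1})$ satisfies, for every $B$,*
$$\mathbb E\langle B,\Pi-D_0\rangle^2\le600\,\nu\,\frac{\theta^2}{\sigma^2}\,\|W_1^{1/2}BW_2^{1/2}\|_F^2,\qquad\mathbb E\,\Pi'\Pi\preceq45\,\frac{\theta^2}{\sigma^2}\,W_2.$$

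*Proof.* By scaling, take $\sigma=1$. Put $Q=2q-1$ and $s_i=\operatorname{tr}(\Xi'\Xi)^i$, so that $s_0=p$ and $s_q=\theta\ge1$. Let $z=(p/\theta^2)^{1/(2q)}$, which is at most $\sqrt e$.

*The weights.* For $i\le q$, Jensen's inequality gives $s_i/p\le(\theta/p)^{i/q}$, and hence $z^is_i/p\le p^{-i/(2q)}$. For $q\le i\le2q$ we have $s_i\le\theta$, and hence $z^is_i/p\le p^{-(2q-i)/(2q)}$. Since $q\le2\log p$,
$$\mu:=\frac1p\sum_{i=0}^{Q-1}z^is_i\le\frac2{1-e^{-1/4}}<10.$$
Define
$$W_1=\frac1{p\mu}\sum_{i=0}^{Q-1}z^i(\Xi\Xi')^i,\qquad W_2=\frac1{p\mu}\sum_{i=0}^{Q-1}z^i(\Xi'\Xi)^i.$$
Both have trace one and dominate $I/(10p)$.

*Partial products.* Write the $i$th factor of $\Pi$ as $\Xi_i+N_i$, where $(\Xi_i,N_i)$ is $(\Xi,M_i)$ for odd $i$ and $(\Xi',M_i')$ for even $i$. Let $\Pi_i$ be the product of the first $i$ factors, with $\Pi_0=I$. Put $P_i=\mathbb E\,\Pi_i\Pi_i'$ and $\Xi_{(l,i]}=\Xi_{l+1}\cdots\Xi_i$. Then
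$$\Pi_i=\Xi_{(0,i]}+\sum_{l=1}^i\Pi_{l-1}N_l\,\Xi_{(l,i]},\tag{7}$$
and the summands are martingale differences. For matrices $U,V$ determined before step $l$, the variance assumption, applied entry by entry, gives
$$\mathbb E\|UN_lV\|_F^2\le\gamma\,\mathbb E\big[\|U\|_F^2\|V\|_F^2\big].\tag{8}$$
Multiply (7) on the left by an arbitrary row vector and use (8). This yields
$$P_i\preceq(\Xi\Xi')^i+\gamma\sum_{l=1}^is_{i-l}P_{l-1}.$$
Therefore $F=\sum_{i<Q}z^iP_i$ satisfies $F\preceq p\mu W_1+z\nu\mu F$. As $z\nu\mu\le1/2$, we get $F\preceq2p\mu W_1$.

*The variance.* Since $Q$ is odd, $\Xi_{(l,Q]}'\Xi_{(l,Q]}=(\Xi'\Xi)^{Q-l}\preceq z^{l-Q}p\mu W_2$ for $1\le l\le Q$. By (7),
$$\begin{aligned}\mathbb E\langle B,\Pi-D_0\rangle^2&\le\gamma\sum_{l=1}^Q\operatorname{tr}\big(B'P_{l-1}B(\Xi'\Xi)^{Q-l}\big)\le\nu\mu z^{1-Q}\operatorname{tr}(B'FBW_2)\\&\le2\nu\mu^2pz^{1-Q}\|W_1^{1/2}BW_2^{1/2}\|_F^2.\end{aligned}$$
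Now $pz^{1-Q}=z^2\theta^2\le e\theta^2$, which proves the first bound.

Apply it to $B=e_ix'$ and sum over the standard basis vectors $e_i$. This gives $\mathbb E\|(\Pi-D_0)x\|^2\le15\theta^2x'W_2x$. Finally, $\mathbb E\Pi=D_0$ and
$$D_0'D_0\preceq(\Xi'\Xi)^{Q-1}\preceq z^{1-Q}p\mu W_2\preceq30\theta^2W_2.$$
The second bound follows. ∎

## Appendix C: Proofs of the Main Results

**Proof of Proposition 1.** Fix a dyadic interval $I$ of length $h$ inside a segment with matrix $A$, and write $\omega=\omega(h)$. If $\eta(h)\ge K$, the bound is trivial. Otherwise $h>C_1^2\omega/K^2$, so $\lambda$ is as small as we need. The jitter vectors have norm at most $1/h$, and each summand of $J_I(B)$ is $C$-Lipschitz in $(X_{t-1},X_t)$ for $\|B\|\le K$. Hence, for the criterion without jitter, $J_I(\widehat A_I)\le J_I(A)+C$.

*The criterion at the truth.* We have $|\psi(x)|\le\min(1,|x|)$ and $|\psi''|\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. By A2, Lemma 2 therefore applies to
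$$f_t(u,w)=\psi(\lambda u'\epsilon_t)\psi(w'X_{t-1})-2\lambda^2\|u\|^2.$$
Take $\vartheta=p$ and $y=3\omega$. Smoothing in $w$ gives exactly the second factor in $J_I$. By Taylor's formula, smoothing in $u$ changes the first factor by at most $2z_t$, where $z_t=\min(1,\lambda^2\|\epsilon_t\|^2/p)$. Since $\mathbb E[e^{z_t}\mid\mathcal F_{t-1}]\le e^{2\lambda^2}$, we have $\sum z_t\le2h\lambda^2+y$ with probability at least $1-e^{-y}$. So with probability at least $1-2e^{-3\omega}$,
$$J_I(A)\le8h\lambda^2+p+3y\le18\omega.$$

*The criterion elsewhere.* Let $\|B\|\le K$ and $d=\|A-B\|$. Choose unit vectors with $u'(A-B)=dw'$. Passing from $A$ to $B$ adds $\lambda d\,w'X_{t-1}$ to the argument of the first factor. Since $\psi$ is odd and increasing, no summand decreases. Each summand counted in Lemma 3 increases by at least $c\lambda d$, because $\psi'\ge c$ on $[-2,2]$ and the second factor is at least $c$ in absolute value. By oddness in $u$, the sum at $A$ is at least $-J_I(A)$. Thus
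$$J_I(B)\ge ch\lambda d-J_I(A).$$

Taking $B=\widehat A_I$ gives $\|\widehat A_I-A\|\le C\omega/(h\lambda)=C\lambda\le\eta(h)$. The failure probability is at most $2e^{-3\omega}+Ce^{-ch}\le3e^{-6}(\delta h/T)^3$. There are at most $T/h$ intervals of length $h$, and summing over dyadic $h\le T$ gives at most $\delta$. ∎

From now on, the jitter used for $\widehat A_-$ is included in $\mathcal F_0$. Then $\widehat A_-$ is $\mathcal F_{s_0}$-measurable. We write $\eta=\eta(n)$. Under the hypothesis of Theorem 1 or 2, $n\ge p$ and $\eta/v\le C_1/\sqrt{C_4}$.

**Proof of Theorem 1.** For large $C_4$ we have $v\ge2C_2\eta$, so $\kappa\ge v$. Replace $\mathcal E$ by the larger event $\{\|\widehat A_\pm-A_\pm\|\le\eta\}$. The event to be bounded then depends only on $\mathcal X=(\widehat A_-,X_0,\dots,X_{a+n})$ and on $\widehat A_+$, which uses observations from time $a+2n$ onward. Replacing their joint law by the product of the marginals costs at most $\beta(n)$. We may therefore treat $\widehat A_+$ as a fixed matrix within $\eta$ of $A_+$.

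Apply Lemma 4 with
$$\Xi=\widehat A_+-\widehat A_-,\quad\bar A=\tfrac12(\widehat A_++\widehat A_-),\quad D=\widehat D/\|\widehat D\|_F^2,\quad W_1=W_2=I/p.$$
Suppose that $\|\widehat A_--A_-\|\le\eta$. By Weyl's inequality, each singular value counted in $\kappa$ keeps at least half its size and survives the thresholding. So $\|\widehat D\|_F\ge\kappa/2$, and
$$k\le C(1+\kappa^{-2})\le Cv^{-2}\le n/4.$$
Also $\Xi'D=\widehat D'\widehat D/\|\widehat D\|_F^2$, $\|E_\pm\|\le\eta$, $\|D\|_*\le1/(C_2\eta)$ and $k\ge C_2(1+\|D\|_F^2)$. Hence $\mathcal H$ holds if $C_2\ge L_1$. Good blocks vote correctly by (6), and the bound follows.

Now let the noise be independent, and put $s=a+n$. For $t>s$ write $X_t=A_{t:s}X_s+X_t^\circ$, where the process $X^\circ$ is independent of $\mathcal X$. Shifting a jitter vector by $x$ changes its law by at most $np\|x\|/2$ in total variation. So replacing $X_t$ by $X_t^\circ$ in the computation of $\widehat A_+$ changes the law of $(\mathcal X,\widehat A_+)$ by at most
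$$np\sum_{i\ge n}K\rho^i\,\mathbb E\|X_s\|\le Ce^{-cn}.$$
The new law is a product law with the same $\mathcal X$-marginal, so the argument above applies to it. The error never exceeds $2n$, so only $x\le2n$ matters, and $Ce^{-cn}$ is absorbed into $Ce^{-cx}$. ∎

**Proof of Theorem 2.** On $\mathcal E$ we have $\|\widehat A_+-\widehat A_-\|\in[0.9v,1.1v]$. So $k$ takes one of at most two deterministic values of order $C_3/v^2$. By a union bound we may fix $k$. After that, we keep from $\mathcal E$ only the $\mathcal F_{s_0}$-measurable event $\|\widehat A_--A_-\|\le\eta$.

*Step 1: good blocks.* Put $\Xi=A_+-\widehat A_-$ and $\bar A=\widehat A_-+\Xi/2$. Take $\sigma,D_0,\theta,W_1,W_2$ from Lemma 6, and let $D=D_0/\theta$. All of these are $\mathcal F_{s_0}$-measurable, and $\sigma\in[0.9v,1.1v]$. We have $\Xi'D=(\Xi'\Xi)^q/\theta$, $E_+=0$, $\|E_-\|\le\eta$ and $\|D\|_F\le1/\sigma$. By Hölder's inequality and $\theta\ge\sigma^{2q}$,
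$$\|D\|_*=\theta^{-1}\sum_i\sigma_i(\Xi)^{2q-1}\le(p/\theta)^{1/(2q)}\le\sqrt e/\sigma.$$
So the event $\mathcal H$ of Lemma 4 holds for large $C_3$ and $C_4$. It remains to show that all good blocks vote correctly, except with probability $\delta/(8T)$.

Since $\|A_\pm-\bar A\|\le\sigma$ and $\sqrt k\le k\sigma$, a good block satisfies
$$\|W_1^{1/2}\Gamma W_2^{1/2}\|_F\le2L_1k\sigma,\qquad\|\Gamma\|_F\le20L_1pk\sigma,\qquad\operatorname{tr}G\le10L_1pk.\tag{9}$$
The last two bounds use $W_1,W_2\succeq I/(10p)$.

*Step 2: the factors.* In (4), $\sum_tX_{t-1}Z_t'=I-R_{s+n_0}$. So the matrices of a group have the form
$$Y_i=\Xi+M_i-\Xi R^{(i)},\qquad M_i=\sum_t\epsilon_tZ_t',$$
where $R^{(i)}$ is the final value of $R_t$ on piece $i$. Given the past at the start of that piece, $M_i$ has mean zero. By A2 and Lemma 5, conditionally on the same past,
$$\mathbb E\langle B,M_i\rangle^2\le\mathbb E\sum_t\|BZ_t\|^2\le\gamma\|B\|_F^2.$$
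The signal condition gives $n_0\ge c(C_4/C_3)(p+\ell)q/v^2$. Hence
$$\nu=p\gamma/\sigma^2\le CC_3^2/C_4,\qquad n_0\ge c(C_4/C_3)\ell.$$

Let $\varepsilon=p^{-L_2}$, where $L_2\ge4$ is a constant to be fixed independently of $C_3$. We have $\gamma n_0\ge C_3\log p$. So for large $C_3$ and $C_4$, Lemma 5 and a union bound show that all pieces have $\|R^{(i)}\|\le\varepsilon$, except with probability $\delta/(16T)$. At this cost we replace every $R^{(i)}$ by $R^{(i)}\mathbf 1\{\|R^{(i)}\|\le\varepsilon\}$. Let $\Pi^\circ$ be the resulting product $Y_1Y_2'\cdots Y_{2q-1}$, and let $\Pi$ be as in Lemma 6.

*Step 3: one group.* Fix a good block, and condition on the past at the start of a group. This fixes $\Xi$, $\Gamma$, $G$ and the fact that the block is good. The score (5) is now
$$S=\big\langle\Gamma-\tfrac12(M_{2q}-\Xi R^{(2q)})G,\ \Pi^\circ\big\rangle.$$
First consider $\widetilde S=\langle\Gamma,\Pi\rangle-\frac12\langle M_{2q},\Pi G\rangle$. By Lemma 6, (6) and (9),
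$$\mathbb E\big(\widetilde S-\langle\Gamma,D_0\rangle\big)^2\le600\nu\frac{\theta^2}{\sigma^2}(2L_1k\sigma)^2+45\gamma\frac{\theta^2}{\sigma^2}\operatorname{tr}(G)\operatorname{tr}(W_2G)\le C\nu\theta^2k^2.$$

We next bound $S-\widetilde S$. By (8), right multiplication by one factor of $\Pi$ or $\Pi^\circ$ increases the root mean square Frobenius norm by at most the factor $(1+\sqrt\nu+\varepsilon)\sigma\le2\sigma$. Replacing the factors one at a time gives
$$(\mathbb E\|\Pi^\circ\|_F^2)^{1/2}\le\sqrt p\,(2\sigma)^{2q-1},\qquad(\mathbb E\|\Pi^\circ-\Pi\|_F^2)^{1/2}\le q\varepsilon\sqrt p\,(2\sigma)^{2q-1}.$$
Moreover,
$$S-\widetilde S=\langle\Gamma,\Pi^\circ-\Pi\rangle-\tfrac12\langle M_{2q},(\Pi^\circ-\Pi)G\rangle+\tfrac12\langle\Xi R^{(2q)}G,\Pi^\circ\rangle.$$
By (9), its $L^2$ norm is at most $Cq4^qp^{3/2}\varepsilon k\sigma^{2q}\le Cp^4\varepsilon\theta k$. Altogether,
$$\mathbb E\big(S-\langle\Gamma,D_0\rangle\big)^2\le C(\nu+4^{4-L_2})\,\theta^2k^2,$$
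where $C$ depends only on $L_1$. By (6), $\pm\langle\Gamma,D_0\rangle\ge\alpha^2\theta k/16$. For large $L_2$ and $C_4$, Chebyshev's inequality shows that $S$ has the correct sign with conditional probability at least $9/10$.

*Step 4: the majority.* By Azuma's inequality over the $N$ groups, a good block votes wrongly with probability at most $e^{-0.32N}$. There are at most $T$ blocks, and $Te^{-0.32N}\le\delta/(16T)$ for large $C_3$. Lemma 4 and $k\le C/v^2$ complete the proof. ∎

**Proof of Theorem 3.** Work on $\mathcal E$. Every flagged interval contains a change point, and the selected intervals are disjoint. So $\widehat m\le m_0$.

Let $h_j$ be the least power of two with $4\eta(h_j)<v_j$. A power of two $h\in(\Delta_j/600,\Delta_j/300]$ has $\omega(h)\le5\omega(\Delta_j)$, so A3 gives $h_j\le\Delta_j/300$. Also $h_j\le C(p+\ell)/v_j^2$. The triple of scale $h_j$ whose middle interval contains $\tau_j$ is flagged. It therefore meets a selected interval of length at most $3h_j$. That interval lies within $6h_j$ of $\tau_j$, so the only change point it can contain is $\tau_j$. Hence $\widehat m=m_0$ and
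$$|\widehat\tau_j-\tau_j|\le3h_j\le\Delta_j/100.$$

Each estimated gap is thus within 2% of the true gap. The pair $(n,a)$ of Step 2 satisfies
$$\Delta_j/17<n<\Delta_j/7,\qquad|a-\tau_j|\le n/2+\Delta_j/100<3n/4.$$
At most four deterministic pairs have $\Delta_j/17<n<\Delta_j/7$ and $|a-\tau_j|<3n/4$, and each fits the setting of Section 2. For them $\omega(n)\le3\omega(\Delta_j)$. So for large $C_5$, A3 implies the hypothesis of Theorem 1 with $\kappa\ge\kappa_j$, and A4 implies that of Theorem 2. Summing the bounds of these theorems over the four pairs proves (a) and (b). ∎

**Proof of Proposition 2.** Put $p_0=\lfloor p/2\rfloor$. Let $w$ have entries $\pm p_0^{-1/2}$ on the first $p_0$ coordinates and zeros elsewhere. Let $u$ be of the same form on the next $p_0$ coordinates. We use only the matrices $0$ and $vuw'$. All their products vanish, so A1 holds. Write $x_t$ and $y_t$ for the two groups of coordinates of $X_t$. The pairs $(x_{t-1},y_t)$ are independent over $t$ and form a sufficient statistic.

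(a) Let $\mathbb P_0$ be the model with $A_t\equiv0$. Under the alternative, $A_t=vuw'$ on one interval $(i\Delta,(i+1)\Delta]$ and $A_t=0$ elsewhere. Choose the signs uniformly, and choose $i$ uniformly from $1,\dots,N_0$, where $N_0=\lfloor T/\Delta\rfloor-2\ge T/(4\Delta)$.

For two independent draws put $\xi=u'\tilde u$ and $\zeta=w'\tilde w$. The product of the two likelihood ratios has $\mathbb P_0$-mean one if the intervals differ. If they coincide, its mean is
$$\big(\mathbb Ee^{v^2\xi(w'X_0)(\tilde w'X_0)}\big)^\Delta=\big(1-2v^2\xi\zeta-v^4\xi^2(1-\zeta^2)\big)^{-\Delta/2}\le e^{2\Delta v^2(\xi^2+\zeta^2)}.$$
Here we used $v\le1/2$ and $(1-x)^{-1/2}\le e^x$ on $[0,5/8]$. The chi-square divergence of the mixture from $\mathbb P_0$ thus satisfies
$$\chi^2\le\big\{(\mathbb Ee^{2\Delta v^2\xi^2})^2-1\big\}/N_0.$$
If $\Delta v^2\le2cp$, sub-Gaussianity of $\xi$ gives $\chi^2\le(1-4\Delta v^2/p_0)^{-1}-1$. Otherwise $\Delta v^2\le2c\log(T/\Delta)$, and $|\xi|\le1$ gives $\chi^2\le\{(T/\Delta)^{8c}-1\}/N_0\le32c$. For small $c$, the total variation distance is at most $1/5$ in both cases. So one of the two error probabilities is at least $2/5$.

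(b) Fix $u,w$, and let the matrices alternate between $0$ and $vuw'$, with $A_{\tau_j}=A^\star_{j+1}$. Draw the $\tau_j$ independently and uniformly from $\{2j\Delta,2j\Delta+g\}$. This gives $m_0$ independent binary testing problems, each with Kullback–Leibler divergence $gv^2/2$. By the Bretagnolle–Huber inequality, each has Bayes error at least $e^{-gv^2/2}/4$. An estimator with all errors below $g/2$ solves all of them. ∎

**Proof of Proposition 3.** Fix $I$, $h$, $A$ and $\omega$ as in the proof of Proposition 1, and let $G=\sum_{t\in I}X_{t-1}X_{t-1}'$. Lemma 3 gives $G\succeq chI$ with probability at least $1-Ce^{-ch}$.

Put $\epsilon_0=X_0$. By A1, $\operatorname{tr}G/h$ is at most a constant times a convex combination of the $\|\epsilon_t\|^2$. Also $\mathbb Ee^{\|\epsilon_t\|^2/4}\le2^{p/2}$. The inequalities of Jensen and Markov then give
$$\log\det(I+G/h)\le\operatorname{tr}G/h\le C\omega$$
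with probability at least $1-e^{-3\omega}$.

For conditionally 1-sub-Gaussian noise and a fixed unit vector $u$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-y}$,
$$\Big\|(hI+G)^{-1/2}\sum_{t\in I}X_{t-1}\epsilon_t'u\Big\|^2\le\log\det(I+G/h)+2y.$$
Apply it with $y=5\omega$ on a $1/2$-net of the sphere of size at most $5^p$. Since $\|G^{-1}(hI+G)^{1/2}\|\le C/\sqrt h$, we obtain $\|\widehat A_I-A\|\le C\sqrt{\omega/h}$ with probability at least $1-3e^{-3\omega}$. Proposition 1 follows as before. Apart from the jitter argument, the proofs of Theorems 1–3 use only Proposition 1 and the fact that $\widehat A_I$ is computed from the data of $I$.

For independent Gaussian noise the process is Markov. Given $X_s=x$, the vector $X_{s+n}$ is Gaussian with mean $A_{s+n:s}x$ and a covariance that is at least $b^2I$ and does not depend on $x$. Pinsker's inequality and Lemma 1(c) give $\beta(n)\le C\sqrt p\,\rho^n$. This term is absorbed as in the proof of Theorem 1. ∎
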